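# The least partition function of an ℓ₁ perceptron with prescribed singular values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, the least partition function of a perceptron with Gaussian weights and activation $-|y|$, among all disorder matrices with prescribed singular values. The spectrum may have any weak limit other than the point mass at zero. The minimum differs from the value for Haar singular spaces by an explicit constant factor, and only asymptotically equiangular orientations approach it. The same proof gives the least volume of a central section of the cross-polytope, up to $1+o(1)$, whenever the dimension ratio converges in $(0,1)$.

## 1 Introduction

The perceptron considered here charges a Gaussian weight vector the sum of the absolute values of its responses to $M$ patterns. With the patterns as the rows of $A\in\mathbb R^{M\times N}$ and $g$ standard Gaussian in $\mathbb R^N$, its partition function is

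$$Z(A)=\mathbb E\exp\Big\{-\sum_{i=1}^M|(Ag)_i|\Big\}.\tag{1.1}$$

The inverse temperature is absorbed in $A$. This is the spherical perceptron with activation $-|y|$, averaged over a Gaussian radius. It depends only on $AA^T$. Once the singular values are fixed, the remaining freedom is therefore the *orientation* $O\in O(M)$ in $Z(OA)$. We ask how far a chosen orientation can lower the partition function below its Haar value, and which orientations do so.

Perceptrons with a prescribed spectrum and Haar singular spaces were studied by Shinzato and Kabashima with the replica method [21]. OpenAI [18] proves a variational formula for their limiting spherical pressure, for a class of activations that includes $-|y|$. That work compares weighted shell volumes under different allocations of the norm, always keeping the subspaces Haar. Here the spectrum is fixed and the subspaces move. For (1.1) the best possible gain turns out to be a bounded factor, which the limiting pressure cannot detect. We compute this factor. Our results concern this one activation with the radius integrated, and we do not claim the same constant on a sphere of fixed radius.

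For a single singular-value block the question is geometric. If $E\subset\mathbb R^M$ has dimension $N$ and $B_1^M$ is the unit cross-polytope, the weighted shells of all radii add up to

$$\int_Ee^{-\|y\|_1}\,dy=N!\,\operatorname{vol}_N(B_1^M\cap E).\tag{1.2}$$

Meyer and Pajor proved that coordinate subspaces give the largest sections, and they found the smallest hyperplane sections [15]. The smallest planar sections are determined in the work of Chasapis, Nayar, and Tkocz [4]; see also the survey [17]. Recent results of Ivanov [10] and of Tang and Tkocz [22] treat related problems whose extremizers are coordinate subspaces. Random sections have been analyzed in fixed codimension [1] and in fixed dimension [20]. We know of no earlier evaluation of the minimum up to $1+o(1)$ in proportional dimension. At half dimension, the smallest section has asymptotically about $0.82$ times the volume of a random one.

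Our starting point is the Gaussian-mixture representation of Eskenazis, Nayar, and Tkocz [5], in the determinantal form of Nayar and Tkocz [16]. We center the mixing variables as in the expansions around expectation propagation [19]. All dependence on the orientation then lies in one factor $\mathbb E\det(I+BX)^{-1/2}$, where $X$ is diagonal with independent centered entries. Jensen's inequality bounds this factor below by one, but does not identify its minimum.

Three difficulties remain. First, an arbitrary orientation has no delocalization. We show that a bounded factor forces a bound on the fourth powers of the entries of $B$, and that this bound suffices for a cumulant expansion. Second, convergence of a determinant in law gives no upper bound on its negative moments. We obtain one from the log-concavity observed in [16] and the Brascamp–Lieb inequality [3]. Third, the lower bound can be approached only if the off-diagonal entries of $B$ have nearly equal moduli. Such matrices must be constructed for every spectrum and every large order.

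The expansion is related to the cycle expansion of Aizenman, Lebowitz, and Ruelle [2] and to moment calculations for random subframes [9, 12]. The construction adapts the Steiner method of Goethals and Seidel [8] and of Fickus, Mixon, and Tremain [6]. We replace its simplex blocks by sparse matrices with a prescribed spectrum. As in constructions of flat polynomials, each coefficient is spread over a number of positions proportional to its square.

The theorems and their constants are in Section 2. Sections 3–5 evaluate the determinant factor, Section 6 constructs the orientations, and Section 7 completes the proofs. Appendix A gives examples outside the hypotheses.

## 2 The asymptotic formula

### 2.1 Orientations and sections

For $|x|<2/3$ put

$$h(x)=-\tfrac12\log\big(1-\tfrac32x\big)-\tfrac34x-\tfrac38x^2.\tag{2.1}$$

Let $K$ be a symmetric $M\times M$ matrix whose empirical eigenvalue law has mean $m_K$ and variance $V_K$. For $J\subset[M]=\{1,\dots,M\}$ define

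$$\mathfrak d_J(K)=\sum_{i\in J}(K_{ii}-m_K)^2+\sum_{\substack{i,j\in J\\ i\ne j}}\Big(K_{ij}^2-\frac{V_K}{M-1}\Big)^2.$$

A projection has $\mathfrak d_{[M]}=0$ exactly when it is the Gram matrix of an equiangular tight frame. We call a sequence $K_M$ *asymptotically equiangular* if $\mathfrak d_{J_M}(K_M)\to0$ for some sets $J_M$ omitting $O(\sqrt M)$ indices.

**Theorem 2.1 (Prescribed singular values).** *Let $A_M$ be deterministic real matrices with $M$ rows. Suppose that the empirical eigenvalue law of $A_MA_M^T$ converges weakly to a probability measure $\nu\ne\delta_0$ on $[0,\infty)$. Define $K_M$, $\Lambda_M$, and $\varrho\in[0,1/3]$ by (2.4) and (2.5) below. Then*

$$\min_{O\in O(M)}Z(OA_M)=(1+o(1))\,e^{h(\varrho)}\Lambda_M.$$

*For a Haar orthogonal matrix $\mathbf O$,*

$$\frac{\min_OZ(OA_M)}{Z(\mathbf OA_M)}\longrightarrow\exp\big\{-\tfrac34\varrho-\tfrac38\varrho^2\big\}\quad\text{in probability.}$$

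*If $Z(O_MA_M)/\min_OZ(OA_M)\to1$, then $O_MK_MO_M^T$ is asymptotically equiangular.*

The number $\varrho$ depends only on $\nu$, and it vanishes exactly when $\nu$ is a point mass. Outliers and unbounded support are allowed.

**Theorem 2.2 (Sections of the cross-polytope).** *Let $N/M$ converge in $(0,1)$, and define $\Lambda_{M,N}$ and $\varrho\in(0,1/3]$ by (2.6). The minimum over $N$-dimensional linear subspaces satisfies*

$$\min_E\operatorname{vol}_N(B_1^M\cap E)=(1+o(1))\,e^{h(\varrho)}\Lambda_{M,N}.$$

*Its ratio to the volume of a Haar section tends to $\exp\{-\frac34\varrho-\frac38\varrho^2\}$ in probability. If subspaces attain the minimum up to $1+o(1)$, their orthogonal projections are asymptotically equiangular.*

The construction used for the upper bounds also shows that, asymptotically, equiangularity places no restriction on a bounded spectrum.

**Theorem 2.3.** *Let $K_M$ be real symmetric $M\times M$ matrices with uniformly bounded operator norms. There are orthogonal matrices $O_M$ such that $\mathfrak d_{[M]}(O_MK_MO_M^T)\to0$.*

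### 2.2 Explicit evaluation of the constants

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. For $a>0$, let $\xi$ be a standard normal variable conditioned on $\xi>a$, and put $Y=a^2/\xi^2$. Integration by parts gives the closed forms in

$$p(a)=\mathbb EY=a\Big(\frac{\varphi(a)}{\bar\Phi(a)}-a\Big),\qquad r(a)=\frac{\operatorname{Var}Y}{p(1-p)}=\frac{p+a^2(1-p)-3p^2}{3p(1-p)}.\tag{2.2}$$

Also set

$$v(a)=\frac{a^2(1-p)}p,\qquad\zeta(a)=\frac{2e^{a^2/2}\,\bar\Phi(a)}{\sqrt{1-p}}.\tag{2.3}$$

In Theorem 2.1 write $S_M=A_MA_M^T$. For large $M$, define $a_M$ and $K_M$ by

$$K_M=S_M\big(v(a_M)I+S_M\big)^{-1},\qquad M^{-1}\operatorname{tr}K_M=p(a_M).\tag{2.4}$$

Lemma 3.1 shows that $a_M$ is unique and converges to some $a\in(0,\infty)$. Put

$$\Lambda_M=\frac{\zeta(a_M)^M}{\det(I+S_M/v(a_M))^{1/2}},\qquad s=\lim_M\frac{V_{K_M}}{p(a)(1-p(a))},\qquad\varrho=r(a)s.\tag{2.5}$$

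Since $0\preceq K_M\preceq I$, we have $s\le1$.

In Theorem 2.2 define $a_M$ by $p(a_M)=N/M$. Let $K_M$ be a projection of rank $N$, so that $s=1$, and put

$$\Lambda_{M,N}=\frac{(2\pi v(a_M))^{N/2}\,\zeta(a_M)^M}{N!},\qquad\varrho=\lim_Mr(a_M).\tag{2.6}$$

When $N/M\to1/2$, one finds $a\approx0.925$ and $\varrho\approx0.238$.

## 3 The determinant formula and its tools

### 3.1 The scalar law

**Lemma 3.1.** *We have $0<r(a)\le1/3$. The function $p$ increases from $0$ to $1$, and $v$ increases from $0$. Under the hypotheses of Theorem 2.1, equation (2.4) has a unique solution for large $M$, and these solutions converge in $(0,\infty)$.*

*Proof.* The overshoot $W=\xi-a$ has $\mathbb EW=p/a$ and $\mathbb EW^2=1-p$. Its tail is log-concave, so $\mathbb P(W>x+y)\le\mathbb P(W>x)\mathbb P(W>y)$. Integration over $x,y>0$ gives $\mathbb EW^2\le2(\mathbb EW)^2$. By (2.2), this is the inequality $r\le1/3$.

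Differentiating (2.2) gives $ap'=p(1-p)(2-3r)$. Hence

$$\frac d{d\log a}\log\frac p{1-p}=2-3r\ge1,\qquad\frac{d\log v}{d\log a}=3r>0.$$

Also $p\sim a\sqrt{2/\pi}$ as $a\downarrow0$, so $v(0+)=0$. For any probability measure $\nu\neq\delta_0$ on $[0,\infty)$, the continuous function

$$a\longmapsto\int\frac{x}{v(a)+x}\,d\nu(x)-p(a)$$

is therefore strictly decreasing and changes sign. Weak convergence of the measures gives pointwise convergence of these functions, and hence convergence of their zeros. ∎

### 3.2 Separating the orientation

Fix $a>0$ and write $p=p(a)$, $v=v(a)$. A symmetric matrix $B$ is *admissible at $a$* if

$$K=pI+\sqrt{p(1-p)}\,B\quad\text{satisfies}\quad0\preceq K\preceq I.\tag{3.1}$$

Its principal submatrices $B_J$ are then admissible. Take independent copies $Y_i$ of $Y$, and set

$$X=\operatorname{diag}\Big(\frac{Y_i-p}{\sqrt{p(1-p)}}\Big),\qquad D=\det(I+BX),\qquad\mathcal C(B)=\mathbb ED^{-1/2}.$$

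The diagonal entries $X_i$ are bounded and centered, with variance $r(a)$.

For $T=\operatorname{diag}(t_i)$ define $P_K(t)=\det(I-K+vKT)$. When $K\prec I$,

$$P_K(t)=\det(I-K)\det(I+ST),\qquad S=vK(I-K)^{-1}\succeq0.$$

Thus $P_K$ has nonnegative coefficients, and by continuity this holds for all $K$ in (3.1). Since $P_K(1/v,\dots,1/v)=1$, the polynomial is positive on the open positive orthant. The substitution $Y_i=a^2t_i/(1+a^2t_i)$ gives

$$P_K(t)=D\prod_i(1-p+pvt_i).\tag{3.2}$$

In particular $D>0$ whenever all $Y_i$ lie in $(0,1)$.

Now take $t_i=\gamma_i^{-2}$ with independent standard normal $\gamma_i$, and put $\xi_i=(a^2+\gamma_i^2)^{1/2}$. Then

$$Y_i=\frac{a^2}{\xi_i^2},\qquad(1-p+pvt_i)^{-1/2}=\frac{|\gamma_i|}{\xi_i\sqrt{1-p}}.$$

Changing variables from $|\gamma_i|$ to $\xi_i$ yields

$$\mathbb E_\gamma P_K(t)^{-1/2}=\zeta(a)^M\,\mathcal C(B).\tag{3.3}$$

Both sides are finite, because $P_K$ dominates a positive multiple of one of its monomials.

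Finally, $e^{-|y|}=\mathbb E\exp(-y^2/(2\gamma^2))$. Insert this identity in (1.1) and (1.2) and perform the Gaussian integrals. If the columns of $U$ form an orthonormal basis of $E$, then $P_{UU^T}(t)=v^N\det(U^TTU)$. Let $B_M$ correspond to $K_M$ through (3.1) at $a_M$. We obtain, in the two theorems respectively,

$$Z(OA_M)=\Lambda_M\,\mathcal C(OB_MO^T),\qquad\operatorname{vol}_N(B_1^M\cap OE)=\Lambda_{M,N}\,\mathcal C(OB_MO^T),\tag{3.4}$$

where $E$ is the range of $K_M$. In both cases $\operatorname{tr}B_M=0$ and $M^{-1}\operatorname{tr}B_M^2\to s$.

### 3.3 An a priori bound

From now on $a_M\to a\in(0,\infty)$ and $r=r(a)$. A sequence is admissible if its $M$th term is admissible at $a_M$. Its operator norms are then bounded. We usually suppress the index $M$. Write

$$\delta=(B_{ii})_i,\qquad Q=(B_{ij}^2)_{i,j},\qquad\Delta(B)=|\delta|^2+\|Q\|_F^2.$$

**Lemma 3.2.** *For admissible $B$ and every $J$, we have $\mathcal C(B)\ge\mathcal C(B_J)$. Moreover $\log\mathcal C(B)\ge c\,\Delta(B)$, where $c>0$ does not depend on $M$ or $B$.*

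*Proof.* The determinant $D$ is positive and affine in each $X_i$. Hence $D^{-1/2}$ and $-\log D$ are convex in each variable separately. Jensen's inequality in the variables outside $J$ proves the first assertion.

Conditioning $X_i$ on the side of its median on which it falls gives a symmetric two-point variable. Its modulus is bounded below uniformly in $M$. Let $\mathcal E=\operatorname{diag}(\varepsilon_i)$ have independent uniform signs. For a small fixed $\eta>0$, separate convexity gives

$$\log\mathcal C(B)\ge-\tfrac12\mathbb E\log D\ge-\tfrac12\mathbb E\log\det(I+\eta B\mathcal E).$$

After rescaling $B$, it suffices to prove $F(1)\ge c\Delta(B)$ when $\|B\|\le1/4$, where $F(u)=-\mathbb E\log\det(I+uB\mathcal E)$.

For $0\le u\le1$, the matrix $G=(I+uB\mathcal E)^{-1}B$ is symmetric and has norm at most $1/3$. If $G'$ is obtained by reversing $\varepsilon_i$, the resolvent identity gives

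$$G_{jk}-G'_{jk}=-2u\varepsilon_iG_{ji}G'_{ik}.$$

Taking $j=i$ shows that $G'_{ik}=\vartheta_iG_{ik}$, with $\vartheta_i=(1-2u\varepsilon_iG_{ii})^{-1}\in[3/5,3]$. Therefore

$$\mathbb E[\varepsilon_iG_{jk}]=-u\,\mathbb E[\vartheta_iG_{ij}G_{ik}].\tag{3.5}$$

Put $\Sigma=\sum_i\mathbb EG_{ii}^2$ and $\bar G=\mathbb EG$. We use (3.5) three times. First,

$$F'(u)=-\sum_i\mathbb E[\varepsilon_iG_{ii}]\ge\tfrac35u\,\Sigma.$$

Second, Bessel's inequality for each $G_{jj}$ and the orthonormal system $1,\varepsilon_1,\varepsilon_2,\dots$ gives

$$\Sigma\ge\sum_j\bar G_{jj}^2+\big(\tfrac35u\big)^2\sum_{i,j}\bar G_{ij}^4.$$

Third, the identity $G=B-uB\mathcal EG$ gives

$$\bar G-B=u^2B\,\mathbb E[\operatorname{diag}(\vartheta_iG_{ii})\,G],\qquad\text{so}\qquad\|\bar G-B\|_F^2\le\Sigma.$$

The entries of $\bar G-B$ have modulus at most one. The last two displays therefore imply $\Delta(B)\le C\Sigma$ for $u\ge1/2$. Integrating the first display completes the proof. ∎

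### 3.4 The formula for diffuse matrices

An admissible sequence is *diffuse* if $\sup_M\Delta(B)<\infty$ and $\max_{i,j}|B_{ij}|\to0$. The inequality $K^2\preceq K$ gives

$$\sum_jQ_{ij}\le1+\frac{1-2p}{\sqrt{p(1-p)}}\,B_{ii}.$$

A diffuse sequence thus has $\|Q\|\le1+o(1)$. For large $M$ define

$$\mathcal H(B)=\operatorname{tr}h(rQ)+\tfrac38r\,\delta^T\big(I-\tfrac32rQ\big)^{-1}\delta.\tag{3.6}$$

**Theorem 3.3 (Determinant formula).** *Every diffuse sequence satisfies $\log\mathcal C(B)\ge\mathcal H(B)-o(1)$. If in addition*

$$\sup_M\sum_J(2.9)^{-|J|}\det(B_J)^2<\infty,\tag{3.7}$$

*then $\log\mathcal C(B)=\mathcal H(B)+o(1)$.*

The only relevant property of $2.9$ is that it lies strictly between $e$ and $3$. We prove the theorem in the next two sections. By the subsequence criterion, we may pass to subsequences throughout.

## 4 The limiting characteristic polynomial

### 4.1 Graph sums

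For a multigraph $\mathsf G$, with loops allowed, write

$$\mathsf G(B)=\sum_{(i_x)}\ \prod_{\text{edges }xy}B_{i_xi_y}.$$

The sum runs over all labellings of the vertices, with no distinctness condition. A *ring* is a cycle on $m\ge2$ vertices with every edge doubled. For $m=2$ it is a quadruple edge. A *chain* is a doubled path on $m\ge1$ vertices with a loop at each end. Their values are $\operatorname{tr}Q^m$ and $\delta^TQ^{m-1}\delta$, respectively.

**Lemma 4.1.** *Let $B$ be diffuse, and let $\mathsf G$ be connected with all degrees even and at least four. Then $\mathsf G(B)\to0$ unless $\mathsf G$ is a ring or a chain.*

*Proof.* We use the generalized Hölder inequality for counting measure [7]. Suppose that each function $f_e$ has a weight $\theta_e>0$, and that the weights of the functions involving any given variable sum to at least one. Then $\sum\prod_e|f_e|\le\prod_e\|f_e\|_{1/\theta_e}$. Give loops weight $1/2$ and other edges weight $1/4$. The corresponding norms are bounded because $\Delta(B)$ is bounded.

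Put $n_i=(\sum_jB_{ij}^4)^{1/4}+|B_{ii}|^{1/2}$. Then $\sum_in_i^4\le C$. Also $\max_in_i\to0$, since the rows of $B$ have bounded Euclidean norms and uniformly small entries.

Suppose that some vertex has degree $d\ge6$. Fix its label $i$ and apply the inequality to the other labels. This gives $|\mathsf G(B)|\le C\sum_in_i^d\to0$.

Now let $\mathsf G$ be four-regular. If every non-loop edge has even multiplicity, it is a ring or a chain. Otherwise it has a non-loop edge of multiplicity one, since a triple edge forces such an edge at each endpoint. Sum first over the two endpoints of this simple edge. The result has the form $x^TBy$, and Riesz–Thorin interpolation gives

$$|x^TBy|\le\big(\|B\|\max_{i,j}|B_{ij}|\big)^{1/2}\|x\|_{4/3}\|y\|_{4/3}.$$

Either $x_i=B_{ij}B_{ik}B_{il}$ and $\|x\|_{4/3}\le n_jn_kn_l$, or $x_i=B_{ii}B_{ij}$ and $\|x\|_{4/3}\le|\delta|\,n_j$. The same holds for $y$. At each remaining vertex, every removed edge is thus replaced by a function of bounded $\ell^4$ norm. The generalized Hölder inequality bounds the remaining sum, and the prefactor tends to zero. ∎

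### 4.2 Cumulants of traces

Set $\tau_k=\operatorname{tr}(BX)^k$. For a finitely supported sequence $w=(w_k)_{k\ge1}$, put

$$\mathcal L_w=\sum_k\frac{w_k\tau_k}{2k}.$$

Expand each trace as a sum over labellings of a cycle. By the formula for cumulants of products [13], the joint cumulant of $n$ traces is a sum over partitions of the vertices of $n$ disjoint cycles. Only partitions with a connected quotient multigraph $\mathsf G$ occur. Independence forces equal labels within a block and imposes no condition between blocks. A partition therefore contributes $\mathsf G(B)$ times one cumulant of $X_1$ for each block, of order equal to the block size. Singletons contribute zero. By Lemma 4.1, only rings and chains survive in the limit, with a factor $r$ at each vertex.

A partition is equivalent to the graph $\mathsf G$ together with a pairing of the half-edges at each vertex. These pairings cut $\mathsf G$ into closed trails. The factors $1/n!$ and $1/(2k)$ divide out the symmetries of the original cycles. By orbit counting, a surviving graph on $m$ vertices enters the formal series $\log\mathbb Ee^{\mathcal L_w}$ as $r^m\mathsf G(B)$ times

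$$\frac1{|\operatorname{Aut}\mathsf G|}\sum_{\text{pairings}}\ \prod_{\text{trails}}w_{\text{length}}.\tag{4.1}$$

Here automorphisms act on half-edges.

At a vertex of a ring or chain, one of the three pairings *reflects*: it joins the two half-edges on the same side. The other two pass through the vertex. Put

$$U_w(x)=\tfrac12\sum_{j\ge1}w_{2j}x^j,\qquad V_w(x)=\sum_{j\ge0}w_{2j+1}x^j.$$

A ring with $m\ge3$ has $2m\cdot2^m$ automorphisms. Of the $2^m$ pairings with no reflection, half give two trails of length $m$ and half give one of length $2m$. Otherwise the reflecting vertices divide the ring into arcs, and an arc of $j$ double edges gives a trail of length $2j$. Thus (4.1) is the coefficient $c_{w,m}$ in

$$\sum_{m\ge1}c_{w,m}x^m=-\tfrac12\log(1-U_w(x))+\sum_{m\ge1}\frac{w_m^2+w_{2m}}{4m}\,x^m.$$

The quadruple edge has $48$ automorphisms. For it, (4.1) equals $(3w_2^2+6w_4)/48=c_{w,2}/3$. The generating function of all rings is therefore

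$$h_w(x)=\tfrac13c_{w,2}\,x^2+\sum_{m\ge3}c_{w,m}x^m.$$

A chain has $2^{m+2}$ automorphisms. With no reflection it gives one trail of length $2m$. Otherwise the two end trails have odd lengths, and the interior arcs behave as before. Thus (4.1) is the coefficient of $x^{m-1}$ in

$$g_w(x)=\tfrac14\sum_{m\ge1}w_{2m}x^{m-1}+\frac{V_w(x)^2}{8(1-U_w(x))}.$$

Consider the measure giving mass $\lambda^2$ to each eigenvalue $\lambda$ of $Q$, and the spectral measure of $Q$ at the vector $\delta$. Both have bounded mass. Along a subsequence they converge to measures $\mu_1$ and $\mu_2$ on $[-1,1]$. Every joint cumulant of the traces then converges, and the limiting cumulant series is

$$\Gamma(w)=\int\frac{h_w(r\lambda)}{\lambda^2}\,d\mu_1(\lambda)+r\int g_w(r\lambda)\,d\mu_2(\lambda).\tag{4.2}$$

Along a further subsequence, $(\tau_k)_k$ converges in law, with all joint moments, to a sequence $(\tau_k^*)_k$. A star will denote an expression evaluated at this limit.

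### 4.3 The limiting determinant

Put $\theta=1.01$. If $|w_k|\le\frac72\theta^k$ for all $k$ and $|x|\le1/3$, then $|U_w(x)|\le0.91$. All the series above converge uniformly, and $\Gamma$ is uniformly bounded on this set of sequences. For a finitely supported real $w$ in the set, $\Gamma(zw)$ is analytic in a neighborhood of $|z|\le1$. The moment series of $\mathcal L_w^*$ therefore converges there, and

$$\mathbb Ee^{\mathcal L_w^*}=e^{\Gamma(w)}\le C.\tag{4.3}$$

Choosing a single nonzero coordinate $w_k=\pm\theta^k$ gives $\|\tau_k^*\|_{L^m}\le C_m\,k\,\theta^{-k}$ for every $m$. Hence

$$L^*(z)=\sum_{k\ge1}\frac{(-1)^{k-1}}kz^k\tau_k^*,\qquad D^*(z)=e^{L^*(z)}=\sum_{j\ge0}e_j^*z^j$$

are almost surely analytic for $|z|<\theta$. Write $D^*=D^*(1)>0$ and $\dot L^*=(L^*)'(1)$. The variable $\dot L^*$ has moments of all orders.

Apply (4.3) to the real parts of the partial sums of $L^*(z)$ and use Fatou's lemma. This gives

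$$\mathbb E|D^*(z)|^b\le C\qquad(|z|<\theta,\ -\tfrac74\le b\le\tfrac74).\tag{4.4}$$

By Cauchy's formula, $\|e_j^*\|_{L^{7/4}}$ decays geometrically.

The same bounds supply the uniform integrability needed to extend (4.3) to $w_k=(-1)^k$. For this sequence $\mathcal L_w^*=-\frac12L^*(1)$, and

$$1-U_w=\frac{1-\frac32x}{1-x},\qquad h_w=h,\qquad g_w=\frac3{8(1-\frac32x)}.$$

Comparison of (4.2) with (3.6) gives

$$\mathcal C^*:=\mathbb E(D^*)^{-1/2}=\lim_Me^{\mathcal H(B)}.\tag{4.5}$$

## 5 The two determinant bounds

Write $D=\sum_je_j$, where $e_j=\sum_{|J|=j}\det(B_J)\prod_{i\in J}X_i$. Newton's identities express $e_j$ and $e_j^*$ by the same polynomial in the respective traces.

### 5.1 The lower bound

This argument does not require $D$ to converge in law. Let $\Pi$ be a polynomial in finitely many traces. The $X_i$ are independent and centered, so $\mathbb E[e_j\Pi]=0$ once $j$ exceeds the degree of $\Pi$ in $X$. This identity passes to the limit. Convergence of moments and the decay of $e_j^*$ then give

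$$\mathbb E[D\,\Pi]\longrightarrow\mathbb E[D^*\Pi^*].$$

In particular, $D$ and $D^*$ are both probability densities.

Let $L_n=\sum_{k\le n}(-1)^{k-1}\tau_k/k$. By (4.3), (4.4), and Hölder's inequality, $L_n^*$ has exponential moments near zero under the density $D^*$. The method of moments yields

$$\mathbb E[D\,\psi(L_n)]\longrightarrow\mathbb E[D^*\psi(L_n^*)]$$

for every bounded continuous $\psi$.

For $\phi>0$, convexity gives the tangent bound $D^{-1/2}\ge\frac32\phi-\frac12\phi^3D$. Take $\phi=\min\{e^{-L_n/2},R\}$, let $M\to\infty$, and then let $n\to\infty$. With $\phi^*=\min\{(D^*)^{-1/2},R\}$, we obtain

$$\liminf_M\mathcal C(B)\ge\mathbb E\big[\tfrac32\phi^*-\tfrac12(\phi^*)^3D^*\big]\ge\mathbb E\phi^*.$$

Letting $R\to\infty$ and using (4.5) proves the first assertion of Theorem 3.3.

### 5.2 A variance inequality

Let $\langle\cdot\rangle$ denote expectation with density $D^{-1/2}/\mathcal C(B)$. By (3.2) and the change of variables in (3.3), the variables $u_i=\log t_i$ then have density proportional to

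$$P_K(e^u)^{-1/2}\prod_i\exp\{-u_i/2-e^{-u_i}/2\}.$$

The function $\log P_K(e^u)$ is convex, because $P_K$ has nonnegative coefficients. The Hessian of the negative log density is therefore at least $\operatorname{diag}(1/(2t_i))$. The Brascamp–Lieb inequality [3, Theorem 4.1] bounds the variance of a function $F$ by the mean of the inverse Hessian evaluated on $\nabla F$. Here it gives

$$\langle F^2\rangle-\langle F\rangle^2\le\sum_i\big\langle2t_i(\partial_{u_i}F)^2\big\rangle=\frac2{a_M^2}\sum_i\big\langle Y_i^3(1-Y_i)(\partial_{Y_i}F)^2\big\rangle.\tag{5.1}$$

The original density of $Y_i$ is $q(y)\propto y^{-3/2}e^{-a_M^2/(2y)}$ on $(0,1)$. Its Stein kernel is

$$\varkappa(y)=\frac1{q(y)}\int_0^y(p-x)q(x)\,dx=\frac1{q(y)}\int_y^1(x-p)q(x)\,dx.$$

For $y\le p/2$, restricting the first integral to $[y-y^2,y]$ gives $\varkappa(y)\ge cy^2$. For $y\ge p/2$ we have $\varkappa(y)\ge c(1-y)$, since $q$ is bounded above and below on $[p/4,1]$. Thus $y^3(1-y)\le C\varkappa(y)$, uniformly in $M$.

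Let $\psi$ be smooth and compactly supported in $(0,\infty)$. Put

$$\Psi(x)=\int_1^xy^{-1/2}\psi'(y)^2\,dy,\qquad\dot D=\sum_jj\,e_j=\sum_i(Y_i-p)\,\partial_{Y_i}D.$$

Because $\partial_{Y_i}^2D=0$, integration by parts gives

$$\mathbb E[\dot D\,\Psi(D)]=\sum_i\mathbb E\big[\varkappa(Y_i)\,D^{-1/2}\psi'(D)^2(\partial_{Y_i}D)^2\big].$$

Apply (5.1) to $F=\psi(D)$ and multiply by $\mathcal C(B)$. The result is

$$\mathbb E\big[D^{-1/2}\psi(D)^2\big]-\frac{\big(\mathbb E[D^{-1/2}\psi(D)]\big)^2}{\mathcal C(B)}\le C\,\mathbb E[\dot D\,\Psi(D)].\tag{5.2}$$

Apart from $\mathcal C(B)$ itself, this inequality involves no negative moment of $D$.

### 5.3 The upper bound

Assume (3.7). Orthogonality of the monomials and Lemma 3.1 give

$$\mathbb Ee_j^2=r(a_M)^j\sum_{|J|=j}\det(B_J)^2\le C(2.9/3)^j.$$

Consequently $(D,\dot D)$ is bounded in $L^2$ and converges in law to $(D^*,D^*\dot L^*)$. Since $\Psi$ is bounded and continuous, all three expectations in (5.2) converge.

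Choose $0\le\psi\le1$, equal to one on $[e^{-R},e^R]$, with $|\psi'(x)|\le C/(Rx)$. Then $|\Psi(x)|\le CR^{-2}(1+x^{-3/2})$. The limit of the right side of (5.2) is at most

$$CR^{-2}\,\mathbb E\big[|\dot L^*|\,\big(D^*+(D^*)^{-1/2}\big)\big],$$

and this expectation is finite by (4.4). Letting $M\to\infty$ and then $R\to\infty$ in (5.2) gives

$$\mathcal C^*\le\frac{(\mathcal C^*)^2}{\limsup_M\mathcal C(B)}.$$

Hence $\limsup_M\mathcal C(B)\le\mathcal C^*$, and Theorem 3.3 is proved.

## 6 Equiangular matrices with a prescribed spectrum

We use three published results.

1. **Graph decompositions [23].** Let $\mathsf H$ be a $d$-regular simple graph on $n$ vertices, with $d\ge1$. For every sufficiently large $\ell\equiv1\pmod{nd}$, the edges of the complete graph on $\ell$ vertices can be partitioned into copies of $\mathsf H$.
2. **Flat orthogonal matrices [11].** As $m\to\infty$ through all integers, there are real orthogonal $m\times m$ matrices whose entries have modulus at most $(1+o(1))m^{-1/2}$.
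3. **Concentration [14, Theorem 5.17].** Equip a finite product of copies of $SO(n)$ with Haar measure and the Frobenius metric. Every $1$-Lipschitz function $F$ satisfies $\|F-\mathbb EF\|_{L^m}\le C\sqrt{m/n}$ for $m\ge1$, with $C$ universal.

**Proposition 6.1.** *For each $M$, let $b_1,\dots,b_M\in[-L,L]$ have sum zero, and suppose that $M^{-1}\sum_ib_i^2\to s\le1$. Let $k$ be a sufficiently large power of two. Every subsequence has a further subsequence along which there are symmetric matrices $B$ with exactly these eigenvalues such that (3.7) holds, $\max_{i,j}|B_{ij}|\to0$, and*

$$|\delta|^2+\Big\|Q-\frac sM\mathbf 1\mathbf 1^T\Big\|_F^2\le C_Lk^{-1/2}.\tag{6.1}$$

In the proof, $C_L$ depends only on $L$. Other constants may also depend on $k$ and on the subsequence.

### 6.1 A sparse matrix with comparable entries

Pass to a subsequence on which the empirical law of the $b_i$ converges. Let $\sigma^\infty_1,\dots,\sigma^\infty_k$ be the averages of the limiting quantile function over $k$ equal intervals. Their mean square is at most $s$.

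Let $\mathbb G$ be the elementary abelian $2$-group of order $k$, with characters $\chi_1,\dots,\chi_k$. For $\sigma\in\mathbb R^k$ put $\hat\sigma(x)=k^{-1}\sum_j\sigma_j\chi_j(x)$. The matrix $(\hat\sigma(x+y))_{x,y\in\mathbb G}$ has eigenvalues $\sigma_j$. For $x\neq0$ define

$$c(x)=\hat\sigma^\infty(x)^2+k^{-2}.$$

Parseval's identity gives $\sum_{x\ne0}c(x)\le s+1/k$.

The functions $\mathbf 1_{\{\chi=-1\}}$, with $\chi$ nontrivial, form a basis for the functions on $\mathbb G\setminus\{0\}$. Their sum is the constant $k/2$. As $\Omega\to\infty$, every coefficient of $\log(\Omega c)$ in this basis therefore tends to infinity.

Hadamard matrices exist in all orders $2^i12^j$. The gaps between the logarithms of consecutive such orders tend to zero, because $\log12/\log2$ is irrational. Fix a large $\Omega$ and round each coefficient upward. This gives Hadamard orders $n_\chi$ with

$$\Omega c(x)\le d(x):=\prod_{\chi(x)=-1}n_\chi\le(1+1/k)\,\Omega c(x)\qquad(x\ne0).\tag{6.2}$$

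Let $H_\chi$ be a Hadamard matrix of order $n_\chi$, scaled to be orthogonal. For $x\in\mathbb G$, let $U_x$ be the tensor product over nontrivial $\chi$ whose factor is $H_\chi$ if $\chi(x)=-1$ and the identity otherwise. For $x\ne y$, each row of $U_xU_y^T$ has exactly $d(x+y)$ nonzero entries, all of modulus $d(x+y)^{-1/2}$. Consider the block matrix

$$W(\sigma)=\big(\hat\sigma(x+y)\,U_xU_y^T\big)_{x,y\in\mathbb G}.$$

It has order $n=k\prod_\chi n_\chi$ and constant diagonal $\hat\sigma(0)$. It is conjugate to $\operatorname{diag}(\sigma)\otimes I$ by an orthogonal matrix that does not depend on $\sigma$. Its off-diagonal entries are supported on a fixed regular graph $\mathsf H$ of degree $d=\sum_{x\ne0}d(x)$. For $\sigma$ near $\sigma^\infty$, (6.2) bounds their squares by

$$\Omega^{-1}\le s'/d,\qquad s'=(1+1/k)(s+1/k).\tag{6.3}$$

### 6.2 Spreading the entries

Write $M=nM'+n'$ with $0\le n'<n$, and set aside $n'$ of the eigenvalues. Sort the others into $k$ consecutive groups of equal size, and let $\sigma_j$ be the group means. Then $\sigma\to\sigma^\infty$ and $\hat\sigma(0)=O(1/M)$.

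Let $\ell$ be the least positive integer with $\ell\equiv1\pmod{nd}$ and $\ell(\ell-1)/d\ge M$. Decompose the complete graph on $\ell$ vertices into copies of $\mathsf H$. There are $M'+O(\ell)$ copies, and each vertex lies in $(\ell-1)/d$ of them.

Discard copies one at a time until $M'$ remain, avoiding vertices that have already lost $T_0$ copies. There are $O(\ell/T_0)$ such vertices, and they meet $O(\ell^2/T_0)$ copies. The procedure can therefore be completed for a large constant $T_0$.

Place a copy of $W(\sigma)$ on each retained graph. Place the $n'$ reserved eigenvalues, as scalar blocks, at distinct vertices. In the direct sum of these matrices, each vertex owns $(1+o(1))\sqrt{M/d}$ coordinates. The block between two different vertices has at most one nonzero entry. The block at a single vertex is $\hat\sigma(0)I$, except for one diagonal entry at each of the $n'$ special vertices.

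Conjugate by a flat orthogonal matrix on the coordinates of each vertex, and call the result $B^0$. Let $I_0$ be the set of coordinates at special vertices, so that $|I_0|=O(\sqrt M)$. By (6.3), uniformly in $i,j$,

$$M(B^0_{ij})^2\le s'+o(1)+C\,\mathbf 1_{\{i,j\in I_0\}},\qquad\sum_i(B^0_{ii})^2\to0.\tag{6.4}$$

Let $\Pi_j$ be the projection onto the subspace carrying $\sigma_j$. It results from the same construction with $\sigma$ the $j$th coordinate vector and with zero scalar blocks. Before the last conjugation, its block at each vertex is diagonal with entries $1/k$ or $0$. Hence $(\Pi_j)_{ii}\le1/k$.

### 6.3 Restoring the eigenvalues

On the range of $\Pi_j$, choose a symmetric operator $R_j$ whose eigenvalues are those of group $j$ minus $\sigma_j$. It has trace zero. Since the groups are consecutive, $\sum_j\|R_j\|\le2L$. Take independent Haar rotations $O_j$ of these ranges and put

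$$R=\sum_jO_jR_jO_j^T,\qquad B=B^0+R.$$

Then $B$ has exactly the prescribed eigenvalues, and $\mathbb ER=0$.

Each entry of $R$ is a $(4L/k)$-Lipschitz function of the rotations, because $(\Pi_j)_{ii}\le1/k$. Each range has dimension $(1+o(1))M/k$. Concentration gives

$$\|R_{ij}\|_{L^m}\le C_L\sqrt{m/(kM)}.\tag{6.5}$$

For $|J|=m$, the norm $\|R_J\|_F$ is $4L$-Lipschitz, and (6.5) bounds its mean. Therefore

$$\big\|\,\|R_J\|_F\big\|_{L^{2m}}\le C_L\,\frac m{\sqrt M}\Big(\frac1{\sqrt k}+\sqrt{\frac km}\Big).\tag{6.6}$$

Now let $J$ be a uniform $m$-element subset. Comparison with sampling with replacement gives $\mathbb E\,M^{|J\cap I_0|/4}\le2^m$ for large $M$. Hence the $L^{2m}$ norm of $|J\cap I_0|$ is $O(m/\log M)$. By (6.4), the $L^{2m}$ norm of $\|B^0_J\|_F$ is at most $(\sqrt{s'}+o(1))\,m/\sqrt M$, uniformly in $m$.

The arithmetic–geometric mean inequality gives $\det(B_J)^2\le(\|B_J\|_F^2/m)^m$. Together with $\binom Mm\le(eM/m)^m$, this yields

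$$\mathbb E\sum_{|J|=m}\det(B_J)^2\le\Big[e\Big(\sqrt{s'}+o(1)+\frac{C_L}{\sqrt k}+C_L\sqrt{\frac km}\Big)^2\Big]^m\le C\,(2.8)^m.\tag{6.7}$$

The last inequality holds for sufficiently large fixed $k$, since $s\le1$. The sum in (3.7) thus has bounded expectation. By (6.5), we also have

$$\mathbb E\sum_iR_{ii}^2\le\frac{C_L}k,\qquad\mathbb E\sum_{i,j}R_{ij}^4\le\frac{C_L}{k^2},\qquad\mathbb E\sum_{i,j}R_{ij}^6\to0.$$

Choose a realization in which these three sums and the sum in (3.7) are each at most five times their means. Then (3.7) holds and $\max_{i,j}|B_{ij}|\to0$. By (6.4) and the triangle inequalities in $\ell^2$ and $\ell^4$, for large $M$,

$$|\delta|^2\le C_L/k,\qquad\|Q\|_F\le s+C_Lk^{-1/2}.$$

Finally $M^{-1}\mathbf 1^TQ\mathbf 1=M^{-1}\sum_ib_i^2\to s$. Expanding the square proves (6.1), and with it Proposition 6.1.

## 7 Haar orientations and proof of the main theorems

Theorem 2.3 follows from (6.1). Subtract the mean eigenvalue, rescale, and pass to a subsequence on which the variance converges. The resulting bound holds for every large $k$, so the minimum of $\mathfrak d_{[M]}$ over orientations tends to zero.

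By (3.4), Theorems 2.1 and 2.2 both concern $\mathcal C(OB_MO^T)$. Here $B_M$ is admissible and traceless, $M^{-1}\operatorname{tr}B_M^2\to s$, and $\varrho=rs$. We use

$$h'(x)=\frac{3x(1+3x)}{4(2-3x)},\qquad h(x)=\tfrac3{16}x^2+O(x^3).$$

Thus $h$ increases strictly on $[0,2/3)$, and $h(x)\ge cx^2$ on a neighborhood of $[-1/3,1/3]$.

**The lower bound and the near-minimizers.** Take arbitrary orientations, write $B=OB_MO^T$, and consider any subsequence on which $\mathcal C(B)$ is bounded. Lemma 3.2 bounds $\Delta(B)$. Hence only $O(\sqrt M)$ entries exceed $M^{-1/8}$ in modulus. Delete their row and column indices, and let $J$ be the remaining set. Then $B_J$ is diffuse.

The rows of $B$ have bounded Euclidean norms, so $M^{-1}\mathbf 1^TQ_J\mathbf 1\to s$. In particular, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Q_J$ satisfy $\lambda_1\ge s-o(1)$. Lemma 3.2 and Theorem 3.3 give

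$$\log\mathcal C(B)\ge h(r\lambda_1)+c\sum_{i\ge2}\lambda_i^2+c\sum_{i\in J}B_{ii}^2-o(1)\ge h(\varrho)-o(1).\tag{7.1}$$

If $\log\mathcal C(B)\to h(\varrho)$, then $\lambda_1\to s$ and both sums tend to zero. Hence $\|Q_J\|_F\to s$, and expansion of the square gives

$$\Big\|Q_J-\frac sM\mathbf 1\mathbf 1^T\Big\|_F\to0.$$

By (3.1), the matrices $OK_MO^T$ are then asymptotically equiangular.

**The matching upper bound.** Apply Proposition 6.1 to the eigenvalues of $B_M$. The resulting matrices are orthogonally conjugate to $B_M$, are diffuse, and satisfy (3.7). By (6.1) and the Hoffman–Wielandt inequality, the spectrum of $Q$ is within $O(k^{-1/4})$ of $(s,0,\dots,0)$ in Euclidean distance. Theorem 3.3 gives

$$\log\mathcal C(B)\le h(\varrho)+O(k^{-1/4})+o(1).$$

The subsequence and $k$ were arbitrary. Together with (7.1), this proves

$$\min_O\mathcal C(OB_MO^T)\longrightarrow e^{h(\varrho)}.\tag{7.2}$$

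**The Haar value.** Let $B=\mathbf OB_M\mathbf O^T$, and let $b_i$ be its eigenvalues. Let $\mathbf g$ be an $M\times l$ standard Gaussian matrix with rows $g_i^T$. For fixed $l$, the $l\times l$ corner of $\sqrt M\,B$ has the law of

$$\Big(\frac{\mathbf g^T\mathbf g}M\Big)^{-1/2}\Big[\frac1{\sqrt M}\sum_ib_i(g_ig_i^T-I)\Big]\Big(\frac{\mathbf g^T\mathbf g}M\Big)^{-1/2}.$$

By the central limit theorem, its entries on and above the diagonal converge to independent centered Gaussians. Their variances are $2s$ on the diagonal and $s$ off it. Concentration on $SO(M)$ bounds all moments, so the moments converge as well.

Exchangeability and second-moment calculations now give, in probability,

$$|\delta|^2\to2s,\qquad\operatorname{tr}Q^2\to3s^2.$$

The sixth moments give $\max_{i,j}|B_{ij}|\to0$ in probability. Expanding the trace, with indices in the product read modulo four, also gives

$$\mathbb E\operatorname{tr}\Big(Q-\frac sM\mathbf 1\mathbf 1^T\Big)^4=\mathbb E\prod_{i=1}^4\big(MB_{i,i+1}^2-s\big)+O(1/M)\longrightarrow0.$$

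Thus one eigenvalue of $Q$ tends to $s$. The others tend uniformly to zero, and the sum of their squares tends to $2s^2$. Since $\mathbf 1^T\delta=\operatorname{tr}B=0$, we also have $|Q\delta|\to0$. Substitution in (3.6) yields

$$\mathcal H(B)\longrightarrow h(\varrho)+\tfrac38\varrho^2+\tfrac34\varrho\quad\text{in probability.}$$

It remains to check (3.7). For $|J|=m$ we have $\mathbb E\|B_J\|_F^2\le(s+o(1))\,m(m+1)/M$. Concentration gives

$$\big\|\,\|B_J\|_F\big\|_{L^{2m}}\le\big(\sqrt s+o(1)+Cm^{-1/2}\big)\frac m{\sqrt M}.$$

As in (6.7), the sum in (3.7) has bounded expectation. The hypotheses of Theorem 3.3 therefore hold, with deterministic bounds, on events of probability arbitrarily close to one. That theorem applies to every sequence chosen from these events. Hence

$$\mathcal C(\mathbf OB_M\mathbf O^T)\longrightarrow\exp\big\{h(\varrho)+\tfrac34\varrho+\tfrac38\varrho^2\big\}=\big(1-\tfrac32\varrho\big)^{-1/2}\tag{7.3}$$

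in probability. Equations (3.4) and (7.1)–(7.3) prove Theorems 2.1 and 2.2. ∎

## A Examples outside the hypotheses

**A zero limiting spectrum.** Let $A_M$ have rank one, with singular value one and left singular vector $u$. Then $Z(A_M)=\mathbb Ee^{-\|u\|_1|\gamma|}$, which is asymptotic to $\sqrt{2/\pi}/\|u\|_1$ when $\|u\|_1\to\infty$. The largest value of $\|u\|_1$ is $\sqrt M$, and its Haar value is asymptotic to $\sqrt{2M/\pi}$. The ratio in Theorem 2.1 therefore tends to $\sqrt{2/\pi}$. For $A_M=0$ it equals one. Both sequences have $\nu=\delta_0$, so this limiting law does not determine the ratio.

**Sections of bounded dimension.** For $N=1$, the section in the unit direction $u$ has length $2/\|u\|_1$. The ratio in Theorem 2.2 again tends to $\sqrt{2/\pi}$. On the other hand, $r(a)\to1/3$ as $p(a)\to0$, so the proportional formula tends to $e^{-7/24}$. Theorem 2.2 thus cannot hold uniformly down to $N=1$.

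**Other activations.** For the activation $-|y|^q$ with $q\ge2$, the analogue of (1.2) is a multiple of the volume of a section of the $\ell_q$ ball. Coordinate subspaces minimize this volume [15], and in proportional dimension they are not asymptotically equiangular. The form of the minimizers therefore depends on the activation.
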